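\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Def}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VV}{\bm V}
\newcommand{\yy}{\bm y}
\newcommand{\ee}{\bm e}
\newcommand{\ff}{\mathsf f}
\newcommand{\BB}{\mathcal B}
\newcommand{\Slab}{\mathcal R}
\newcommand{\Graz}{\mathcal G}
\newcommand{\aL}{\mathsf a_{\mathsf L}}
\newcommand{\zL}{\zeta_{\mathsf L}}
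\newcommand{\one}{\mathbf 1}
\newcommand{\tup}[1]{\textup{(}#1\textup{)}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\set}{\{}{\}}

\title{\LARGE \bf An Integrated Barrier for Dynamic Time-to-Collision
Feedback:\\ Safety Through Grazing and the Sharp Prediction Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Dynamic time-to-collision (TTC) feedback damps the relative velocity
with gain $\beta/\VV^2$, where $\VV$ is the first contact time of a
prediction. This map jumps at grazing and describes only predicted
motion. We show that $\beta$ times the gap, plus the integral of
$\VV^2$ over all lower relative velocities, is a barrier for the
actual closed loop. We assume a globally Lipschitz plant of relative
degree two with measurable time dependence and unsaturated input, a
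forecast set containing the realized forcing, and a prediction horizon
free of conjugate points. Generalized solutions then exist and their
gap decays at most exponentially, so even contact at zero relative
speed is impossible. On finite time intervals, safety passes to
sufficiently fine approximations of $\VV$, including an explicit ReLU
network, despite errors of order one at the jumps. For the optimal
velocity model with sensitivity $\alpha$ and a $k$-Lipschitz velocity
function, the results hold for horizons below
$\pi/\sqrt{\alpha k-\alpha^2/4}$, and for all horizons if
$\alpha\ge4k$. This threshold is sharp. If the velocity function equals
$kx$ for small gaps $x$, every longer horizon admits a leader of
bounded acceleration and a closed-loop solution that collides.
\end{abstract}

\section{Introduction}

A time-to-collision (TTC) controller reacts to the time left before a
predicted contact. Nick Zinat Matin, Yeo and Delle Monache
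\cite{matinTTC} compute this time from the Optimal Velocity Model (OVM)
\cite{bando}, and add to that model a relative-velocity term with gain
$\beta/\mathrm{TTC}^2$. The purpose of the term is to prevent
collisions. In an implementation it has to do so with an approximate
TTC.

Nick Zinat Matin \cite{source} characterizes the TTC map $\VV$ by a
stopped-step Bellman equation and approximates it by ReLU networks on
compact sets separated from grazing. That paper points out that bounds
on $\VV$ do not imply closed-loop safety, and leaves open the transfer
of approximation guarantees to the closed loop. As reported there,
\cite[Thm.~3.38 and Rem.~3.41]{matinTTC} gives existence for the exact
loop and rules out contact with negative relative velocity, while the
extension to the terminal time needs further conditions. This leaves
the possibility that the gap closes at zero speed, and it provides no
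margin with which to absorb an approximation error. Moreover, $\VV$
can jump at grazing, where no continuous surrogate is uniformly
accurate.

This paper obtains such a margin by integrating the TTC in the
velocity variable. With $x$ the gap, $v$ its rate and $\zeta$ the
remaining states, the \emph{integrated barrier} is
\begin{equation}\label{E:barrier}
\BB(s,x,v,\zeta)\Def\beta x+\int_{-\infty}^{v}\VV(s,x,w,\zeta)^2\,dw .
\end{equation}
The feedback $-\beta v/\VV^2$ changes the integral at the rate
$-\beta v$, which cancels the rate of the first term. The main estimate
shows that the remaining drift, including the effect of all jumps of
$\VV$, is at least $-\lambda\BB$ for a constant $\lambda$. We work with
globally Lipschitz plants of relative degree two, an unsaturated input,
and a forecast set that contains the realized forcing. Our
contributions are:
\begin{itemize}[leftmargin=*,nosep]
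\item Collision avoidance when the prediction horizon has no conjugate
point, which holds for all short horizons. Generalized solutions exist,
obey an exponential lower bound on the gap, and extend to a finite
terminal time (Theorem~\ref{thm:safe}, Corollary~\ref{cor:exist}). No
transversality is assumed, and worst-case forecasts are allowed.
\item Transfer of this guarantee, on finite intervals, to approximate
TTC values and to the ReLU construction of \cite{source} on a fine full
grid (Theorem~\ref{thm:robust}, Corollary~\ref{cor:relu}). For a
prescribed forecast and surrogates with fixed positive bounds, locally
uniform convergence away from grazing suffices
(Theorem~\ref{thm:grazing}).
\item The sharp horizon for the OVM with a $k$-Lipschitz velocity
function. Below it, pairs and finite platoons are collision-free. Above
it, a pair can collide whenever the velocity function equals $kx$ for
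small $x$, even with an exact forecast (Theorem~\ref{thm:ovm}).
\end{itemize}
Several ingredients have precedents. For gains that depend on the gap,
safety is proved by recognizing the relative-velocity term as an exact
derivative; see \cite{gazis,gongkeimer} and the time-uniform bounds of
Cao, Gong and Keimer \cite{cao}. A TTC gain also depends on the
velocity and on the future forcing, so this device does not apply
directly. Our velocity margin is a signed distance to a time-truncated
velocity obstacle \cite{fiorini,orca}, and our main inequality has the
form of a control barrier condition \cite{ames}. Breeden and Panagou
\cite{breeden} build barriers from predicted trajectories. Sorensen et
al.\ \cite{sorensen1,sorensen2} use a worst-case TTC, or a neural
surrogate of it, as the barrier itself. Their differentiability result
\cite{sorensen1} assumes transversal capture and thus excludes grazing,
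whose discontinuity is a known obstacle for TTC methods \cite{nhttc}.
To our knowledge, the barrier \eqref{E:barrier} and the role of
conjugate points in TTC feedback are new.

\section{Prediction Dynamics and TTC Feedback}
\label{sec:model}

\subsection{Plant and prediction}

The state is $\yy=(x,v,\zeta)\in\RR\times\RR\times\RR^{d-2}$, and
contact means $x=0$. Put $\ee\Def(0,1,0)$ and $z=(s,\yy)$. The plant is
\begin{equation}\label{E:plant}
\dot\yy=\mathsf G\bigl(t,\yy,\ff^*(t)\bigr)+u(t)\,\ee .
\end{equation}
A \emph{forecast} is a measurable signal $\ff$ with values in a fixed
nonempty Borel subset $\mathsf F$ of a Euclidean space. The realized
forcing $\ff^*$ is one of these signals. The forecast is
\emph{prescribed} if $\mathsf F$ is a single point. This is the case of
\cite{source}, where the known forcing is the time dependence of
$\mathsf G$.

Fix a terminal time $T\in(0,\infty]$ and a finite horizon
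$H\in(0,T]$. A prediction made at time $s$ runs until
$\Theta(s)\Def\min\set{s+H,T}$. The choice $H=T$ gives the fixed
terminal time of \cite{source}, and $T=\infty$ gives a receding
horizon. Let $X(r;z,\ff)$ be the gap at time $r$ of the solution of
$\dot\yy=\mathsf G(t,\yy,\ff(t))$ that starts from $z$.

\begin{assumption}\label{ass}
There are $L,c_0>0$ such that:
\begin{enumerate}[label=\tup{A\arabic*},leftmargin=*,nosep]
\item\label{A1} $\mathsf G$ is Borel and $L$-Lipschitz in $\yy$, its
first component is $v$, and $\abs{\mathsf G(t,0,\ff)}\le L$.
\item\label{A2} No conjugate points: for all $z=(s,\yy)$, all forecasts,
$\eta\ge0$ and $s\le r\le\Theta(s)$,
\[
X(r;s,\yy+\eta\ee,\ff)-X(r;s,\yy,\ff)\ge c_0(r-s)\eta .
\]
\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force in
Sections~\ref{sec:model}--\ref{sec:approx}. Constants $C,C_i$ depend
only on $(L,H,c_0)$ and the gain $\beta>0$, unless stated otherwise.
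Let $\kappa=r-s\le H$ and $C_1\Def Le^{LH}/2$. Gronwall's inequality and
two integrations give, under \ref{A1} alone,
\begin{gather}
\abs{X(\yy)-x-\kappa v}\le C_1\kappa^2(1+\abs{\yy}),\label{E:taylor1}\\
\abs{X(\yy+\Delta)-X(\yy)-\Delta_x-\kappa\Delta_v}
\le C_1\kappa^2\abs{\Delta},\label{E:taylor2}
\end{gather}
where the arguments $r,s,\ff$ are omitted. By \eqref{E:taylor2},
\ref{A2} holds with $c_0=1/2$ whenever $LH\le1/2$.

\textbf{The OVM instance.} Let $\zL$ be the speed of the leader and
$\aL$ its acceleration, so that the follower has speed $\zL-v$. Then
\begin{equation}\label{E:ovm}
\begin{aligned}
\dot x&=v,\qquad \dot\zL=\aL,\\
\dot v&=\aL-\alpha\bigl\{\mathcal V(x)-\zL+v\bigr\}+u,
\end{aligned}
\end{equation}
with $\alpha>0$ and a $k$-Lipschitz function $\mathcal V$. Condition
\ref{A1} holds if $\aL$ is a prescribed bounded function. It also holds
if $\aL=\ff$ ranges over a bounded interval, in which case no knowledge
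of the leader's future is needed. Section~\ref{sec:ovm} treats
\ref{A2}.

\subsection{The TTC and the closed loop}

The worst predicted gap $\underline X(r;z)\Def\inf_\ff X(r;z,\ff)$ is
Lipschitz in $r\in[s,\Theta(s)]$. For $x>0$, the TTC $\VV(z)$ is the
least $\kappa\in[0,\Theta(s)-s]$ with $\underline X(s+\kappa;z)\le0$,
or $\Theta(s)-s$ if there is none. Write
\[
\VV_\eps(s,\yy)\Def\VV(s,\yy+\eps\ee),\qquad
\VV_+\Def\lim_{\eps\downarrow0}\VV_\eps .
\]
By \ref{A2}, $\VV_\eps$ is nondecreasing in $\eps\in\RR$. The feedback is
\begin{equation}\label{E:feedback}
u=-\beta v/\tau^2 .
\end{equation}
A \emph{generalized solution} is a locally absolutely continuous
solution of \eqref{E:plant} and \eqref{E:feedback}, with $x>0$, for a
measurable $\tau$ satisfying
$\VV(t,\yy(t))\le\tau(t)\le\VV_+(t,\yy(t))$ a.e. It is a
\emph{Carath\'eodory solution} if one can take $\tau=\VV$.

\subsection{The velocity margin}

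Let $s<r\le\Theta(s)$. By \ref{A2}, a unique number $m=m(z;r,\ff)$
satisfies
\[
X(r;s,\yy-m\ee,\ff)=0 .
\]
It is the loss of velocity that would close the gap at time $r$.
Adding $\eta\ee$ to $\yy$ adds $\eta$ to $m$. By \ref{A2} and
\eqref{E:taylor2}, $m$ and $X(r;z,\ff)$ have the same sign, and
\begin{equation}\label{E:Xm}
c_0\kappa\abs{m}\le\abs{X}\le C\kappa\abs{m},\qquad\kappa=r-s .
\end{equation}

\begin{lemma}[Margin estimates]\label{lem:m}
For fixed $s,r,\ff$,
\begin{gather}
\abs[\big]{m(\yy)-v-x/\kappa}
\le C\bigl(\abs{x}+\kappa(1+\abs{\zeta})\bigr),\label{E:m1}\\
\begin{split}
&\abs[\big]{m(\yy+\Delta)-m(\yy)-\Delta_v-\Delta_x/\kappa}\\
&\hspace{9em}\le C(\abs{\Delta_x}+\abs{\Delta_\zeta}).
\end{split}\label{E:m2}
\end{gather}
\end{lemma}

\begin{proof}
The left side of \eqref{E:m1} is $\abs{m(\yy')}$ for
$\yy'=(x,-x/\kappa,\zeta)$. Bound $X(\yy')$ by \eqref{E:taylor1} and use
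\eqref{E:Xm}. The left side of \eqref{E:m2} is
$\abs{m(\yy^0+\Delta')}$ for $\yy^0=\yy-m(\yy)\ee$ and
$\Delta'=(\Delta_x,-\Delta_x/\kappa,\Delta_\zeta)$. Since
$X(\yy^0)=0$, \eqref{E:taylor2} gives
$\abs{X(\yy^0+\Delta')}\le C_1\kappa^2\abs{\Delta'}$. Use \eqref{E:Xm}
again.
\end{proof}

For $x>0$ and $r\le\Theta(s)$, the \emph{velocity margin} is
\[
\mu(z;r)\Def\inf\set{m(z;r',\ff):s<r'\le r,\ \ff\text{ a forecast}}.
\]
We set $m=\mu=+\infty$ for $r\le s$. A \emph{slab} is a set
$\Slab=\set{0\le s\le T_1,\ x\ge x_*,\ \abs{\yy}\le R}$ with
$x_*,R>0$ and finite $T_1\le T$.

\begin{lemma}[Level sets]\label{lem:mu}
Let $\Slab$ be a slab.
\begin{enumerate}[label=\tup{\roman*},leftmargin=*,nosep]
\item For $x>0$, $r<\Theta(s)$ and $\eps\in\RR$, we have
$\mu(z;r)>-\eps$ if and only if $r-s<\VV_\eps(z)$.
\item For each $M>0$ there is $\kappa_0>0$ such that $m\ge M$ on
$\Slab$ whenever $r-s\le2\kappa_0$. The function
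$\min\set{\mu(\cdot;r),M}$ is Lipschitz on
$\Slab\cap\set{\Theta(s)\ge r}$, uniformly in $r$.
\item There is $C_\Slab$ such that, for $z,z'\in\Slab$ and
$C_\Slab\abs{z-z'}\le\eps<1$,
\[
\VV_{-\eps}(z)-\eps\le\VV(z')\le\VV_\eps(z)+\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By translation take $\eps=0$. Then $r-s<\VV(z)$ means that
$\underline X$ is positive on $[s,r]$, and hence bounded away from zero
there. By \eqref{E:Xm}, this is equivalent to $\mu(z;r)>0$.

(ii) The first claim follows from \eqref{E:m1}. On
$\Slab\cap\set{r'-s\ge\kappa_0}$, Lemma~\ref{lem:m} shows that
$m(\cdot;r',\ff)$ is uniformly bounded and uniformly Lipschitz in
$\yy$. Let $s<s'\le r'-\kappa_0$ and $\yy^0=\yy-m(s,\yy)\ee$. At time
$s'$, the prediction from $(s,\yy^0)$ still has $m=0$ and lies within
$O(s'-s)$ of $\yy^0$. Thus
$m(s',\yy)-m(s,\yy)=m(s',\yy^0)=O(s'-s)$ by \eqref{E:m2}. The domain is
convex, so the functions $\min\set{m,M}$ have a common Lipschitz
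constant, which passes to their infimum.

(iii) By (i), $s+\VV_\eps(z)=\sup\set{r<\Theta(s):\mu(z;r)>-\eps}$. By
(ii) with $M=1$, for $r<\min\set{\Theta(s),\Theta(s')}$,
\[
\mu(z;r)>\eps\ \Rightarrow\ \mu(z';r)>0\ \Rightarrow\ \mu(z;r)>-\eps .
\]
Take suprema and use that $\Theta$ is $1$-Lipschitz.
\end{proof}

By (i), $\VV_{-\eps}\uparrow\VV$ as $\eps\downarrow0$. By (iii), all
limit values of $\VV$ at $z$ therefore lie in $[\VV(z),\VV_+(z)]$, and
generalized solutions include those of Filippov \cite{filippov}. With
$M=1$, (i) and (ii) also give
\begin{equation}\label{E:Vlower}
\VV_{-\eps}\ge\min\set{\kappa_0,\Theta(s)-s}
\quad\text{on }\Slab,\quad 0\le\eps<1 .
\end{equation}

\section{The Integrated Barrier}
\label{sec:barrier}

Along a trajectory, write $\mu_r(t)\Def\mu(t,\yy(t);r)$. If $x>0$ and
$u$ is bounded, Lemma~\ref{lem:mu}(ii) shows that $\mu_r$ is locally
Lipschitz on $\set{t:t<r\le\Theta(t)}$.

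\begin{lemma}[Margin dynamics]\label{lem:dyn}
Let $\yy$ solve \eqref{E:plant} with bounded $u$ and stay in a slab
$\Slab$. For each $r$ and a.e.\ $t$ with $t<r<\Theta(t)$,
\begin{align}
\dot\mu_r&\ge u+\Bigl(\frac1{r-t}-C_0\Bigr)\mu_r
&&\text{if }\mu_r\ge0,\label{E:dyn1}\\
\dot\mu_r&\ge u-C_\Slab\abs{\mu_r}
&&\text{if }\abs{\mu_r}<1.\label{E:dyn2}
\end{align}
Here $C_0$ depends only on $(L,H,c_0)$, and $C_\Slab$ also on $\Slab$.
For a prescribed forecast, \eqref{E:dyn2} improves to
$\abs{\dot\mu_r-u}\le C_\Slab\abs{\mu_r}$.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of $u$ at which $\mu_r$ is differentiable.
Fix $M>\mu_r(t)$, with $M=1$ if $\abs{\mu_r(t)}<1$, and take $\kappa_0$
from Lemma~\ref{lem:mu}(ii). For small $\delta>0$, the infima defining
$\mu_r(t)$ and $\mu_r(t+\delta)$ can be restricted to
$r'\in[t+\kappa_0,r]$. The second can also be restricted to forecasts
that equal $\ff^*$ on $[t,t+\delta]$. Fix such $r'$ and $\ff$, and let
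$m,m'$ be the corresponding margins at times $t$ and $t+\delta$. They
are bounded by \eqref{E:m1}, so the terms $O(\cdot)$ below are uniform
in $(r',\ff)$.

Let $\yy^0$ be the prediction from $(t,\yy(t)-m\ee)$, and put
$\Delta\Def\yy-\yy^0$. Then $\Delta(t)=m\ee$, $\dot\Delta_x=\Delta_v$
and $\abs{\dot\Delta-u\ee}\le L\abs{\Delta}$ on $[t,t+\delta]$. With
$U\Def\int_t^{t+\delta}u$, we obtain at time $t+\delta$
\begin{gather*}
\Delta_x=m\delta+O(\delta^2),\\
\abs{\Delta_v-m-U},\ \abs{\Delta_\zeta}\le L\abs{m}\delta+O(\delta^2).
\end{gather*}
The margin of $\yy^0(t+\delta)$ is zero, so \eqref{E:m2} yields
\begin{equation}\label{E:increment}
\abs[\Big]{m'-m-U-\frac{m\delta}{r'-t}}\le C_0\abs{m}\delta+O(\delta^2).
\end{equation}
If $\mu_r(t)\ge0$, then $m\ge\mu_r(t)\ge0$. Since $r'\le r$, for small
$\delta$,
\[
m'\ge\Bigl(1+\frac{\delta}{r-t}-C_0\delta\Bigr)\mu_r(t)+U-O(\delta^2).
\]
Taking the infimum and letting $\delta\downarrow0$ proves
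\eqref{E:dyn1}. If $\abs{\mu_r(t)}<1$, \eqref{E:increment} gives
$\abs{m'-m-U}\le C_\Slab\abs{m}\delta+O(\delta^2)$ with
$C_\Slab=C_0+1/\kappa_0$. The maps
$m\mapsto m\pm C_\Slab\abs{m}\delta$ are increasing, so taking infima
proves \eqref{E:dyn2}. For a prescribed forecast the two infima run
over the same set, which gives the upper bound as well.
\end{proof}

For $\eps\ge0$ let $\BB_\eps(s,\yy)\Def\BB(s,\yy-\eps\ee)$.
Lemma~\ref{lem:mu}(i) and Tonelli's theorem give
\begin{equation}\label{E:layer}
\BB_\eps(z)=\beta x+2\int_s^{\Theta(s)}(r-s)\bigl(\mu(z;r)-\eps\bigr)_+dr .
\end{equation}
This is finite by \eqref{E:m1}, and $\beta x\le\BB_\eps\le\BB$. Set
$\lambda\Def\max\set{C_0,2/\beta}$.

\begin{proposition}[Barrier inequality]\label{prop:barrier}
Let $\yy$ solve \eqref{E:plant} on $[t_0,t_1]$ with $x>0$ and any
bounded input $u$. For every $\eps\ge0$,
\begin{equation}\label{E:main}
\bigl[e^{\lambda t}\BB_\eps\bigr]_{t_0}^{t_1}\ge
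\int_{t_0}^{t_1}e^{\lambda t}
\bigl(\VV_{-\eps}^2\,u+\beta v-C_0H^2\eps\bigr)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Fix $r\in(t_0,\Theta(t_1))$ and let
$q_r(t)\Def(r-t)(\mu_r(t)-\eps)_+$. On $\set{\mu_r>\eps}$, the term
$\mu_r/(r-t)$ in \eqref{E:dyn1} compensates for the decrease of the
factor $r-t$. Elsewhere $\dot q_r=0$ a.e. Hence
\[
\dot q_r+\lambda q_r\ge(r-t)\bigl(u\,\one_{\set{\mu_r>\eps}}-C_0\eps\bigr).
\]
Multiply by $2e^{\lambda t}$ and integrate from $\max\set{t_0,r-H}$ to
$\min\set{t_1,r}$. If the lower endpoint is not $t_0$, use $q_r\ge0$
there. If the upper endpoint is $r$, use
$\limsup_{t\uparrow r}q_r(t)\le x(r)$, which follows from
\eqref{E:m1}. Now integrate in $r$. By Lemma~\ref{lem:mu}(i),
\[
2\int_t^{\Theta(t)}(r-t)\one_{\set{\mu_r>\eps}}\,dr=\VV_{-\eps}^2 .
\]
Together with \eqref{E:layer}, this gives
\begin{multline*}
\bigl[e^{\lambda t}(\BB_\eps-\beta x)\bigr]_{t_0}^{t_1}\\
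\ge\int_{t_0}^{t_1}e^{\lambda t}
\bigl(\VV_{-\eps}^2\,u-2x-C_0H^2\eps\bigr)\,dt .
\end{multline*}
Add the identity
$[e^{\lambda t}\beta x]=\int e^{\lambda t}(\beta v+\lambda\beta x)\,dt$
and use $\lambda\beta\ge2$.
\end{proof}

Thus $e^{\lambda t}\BB$ is nondecreasing under every bounded input with
$u\ge-\beta v/\VV^2$. TTC feedback is the equality case of this
constraint.

\begin{theorem}[Collision avoidance]\label{thm:safe}
Under Assumption~\ref{ass}, there are $c\in(0,1]$ and $C>0$, depending
only on $(L,H,c_0,\beta)$, with the following property. For every
realized forcing and every $\yy_0$ with $x_0>0$, the quantity
$e^{\lambda t}\BB$ is nondecreasing along each generalized solution
from $(0,\yy_0)$, and
\begin{equation}\label{E:gap}
x(t)\ge\underline x(t)\Def c\,e^{-Ct}\Bigl(\frac{x_0}{1+\abs{\yy_0}}\Bigr)^2 .
\end{equation}
If $T<\infty$ and the solution is defined on $[0,T)$, then $u$ is
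bounded, and the solution extends to $T$ with $x(T)>0$ and $v(T)=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: monotonicity.} By \eqref{E:Vlower}, $u$ is bounded on
compact subintervals of $[0,T)$ where the solution is defined. For each
$r$ we have $\dot\mu_r=0$ a.e.\ on $\set{\mu_r=0}$, so $u\le0$ a.e.\
there by \eqref{E:dyn1}. If $\tau(t)>\VV$, the set
$\set{r:\mu_r(t)=0}$ has measure $\VV_+-\VV>0$. By Fubini's theorem,
$u\le0$ at almost every such $t$. Therefore
$\VV^2u\ge\tau^2u=-\beta v$ a.e., and \eqref{E:main} with $\eps=0$
gives the monotonicity.

\emph{Step 2: from the barrier to the gap.} Suppose $v\le0$. Applying
\eqref{E:m1} with the duration $\min\set{\kappa,\sqrt x}$ gives
\[
\kappa\,\mu(z;s+\kappa)\le x+H\sqrt x
+CH\bigl(x+\sqrt x(1+\abs{\zeta})\bigr).
\]
Since $x\le(1+\abs{\yy})\sqrt x$, \eqref{E:layer} implies
\begin{equation}\label{E:Bupper}
\BB\le C_2(1+\abs{\yy})\sqrt x\qquad\text{if }v\le0 .
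\end{equation}
For any $\tau>0$, \eqref{E:feedback} has $uv\le0$, so \ref{A1} gives
\begin{equation}\label{E:apriori}
1+\abs{\yy(t)}\le(1+\abs{\yy_0})e^{Lt}.
\end{equation}
The minimum of $x$ on $[0,t_1]$ is attained at $0$ or at a time where
$v\le0$. Take $c=\min\set{1,\beta^2/C_2^2}$ and $C=2(\lambda+L)$ in
\eqref{E:gap}, and note that $\underline x\le x_0$. For $b\in(0,1]$,
\eqref{E:Bupper} and \eqref{E:apriori} show that
\begin{equation}\label{E:conversion}
\inf_{[0,t_1]}e^{\lambda t}\BB\ge b\beta x_0
\ \Longrightarrow\ \min_{[0,t_1]}x\ge b^2\underline x(t_1).
\end{equation}
Step~1 allows $b=1$, which proves \eqref{E:gap}.

\emph{Step 3: the terminal time.} The solution stays in a slab, so
$\tau=T-t$ near $T$ by \eqref{E:Vlower}. There
$\frac{d}{dt}\abs{v}\le A-\beta\abs{v}/(T-t)^2$ for a constant $A$. If
$K\ge2A/\beta$, then $K(T-t)^2$ is a supersolution for
$T-t\le\beta/4$. For large $K$, comparison gives $\abs{v}\le K(T-t)^2$
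and $\abs{u}\le\beta K$ near $T$.
\end{proof}

\section{Approximate TTC in the Loop}
\label{sec:approx}

A continuous surrogate has an error of order one in a layer around each
jump of $\VV$. The next lemma limits the influence of these layers,
because the feedback itself drives the margin across them. Write
$v_-\Def\max\set{-v,0}$.

For a prescribed forecast, the \emph{grazing set} $\Graz$ consists of
the points with $x>0$ whose prediction has $X=\dot X=0$ at time
$s+\VV$. It is closed in $\set{x>0}$. Indeed, a limit of such
predictions is nonnegative up to a tangential zero, so its first zero
is tangential too. Outside $\Graz$, either $\VV=\Theta(s)-s$ or the
predicted gap changes sign at its first zero. In both cases
$\VV_+=\VV$, and $\VV$ is continuous at the point.

\begin{lemma}[Occupation of the jump layers]\label{lem:occ}
Let $\yy$ solve \eqref{E:plant} and \eqref{E:feedback} on $[0,t_1]$,
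inside a slab $\Slab$, with any measurable $\tau$ satisfying
$0<\underline\tau\le\tau\le\overline\tau$. There is $K$, depending only
on $\Slab,\underline\tau,\overline\tau$ and $(L,H,c_0,\beta)$, such that
\begin{equation}\label{E:occ}
\int_0^{t_1}v_-^2\,(\VV_\eps-\VV_{-\eps})\,dt\le K\eps,\qquad0<\eps<1 .
\end{equation}
For a prescribed forecast, \eqref{E:occ} holds with $v^2$ in place of
$v_-^2$, and $v(t)=0$ for a.e.\ $t$ with $(t,\yy(t))\in\Graz$.
\end{lemma}

\begin{proof}
Let $\pi_r$ be the truncation of $\mu_r$ to $[-\eps,\eps]$. By
\eqref{E:dyn2},
\[
\dot\pi_r=\dot\mu_r\one_{\set{\abs{\mu_r}\le\eps}}
\ge u\,\one_{\set{\abs{\mu_r}\le\eps}}-C_\Slab\eps\quad\text{a.e.}
\]
Multiply by $v_-$ and integrate over the interval of times
$t\in[0,t_1]$ with $t<r<\Theta(t)$. The function $v_-$ is Lipschitz and
$\abs{\pi_r}\le\eps$, so integration by parts gives
$\int v_-\dot\pi_r=O(\eps)$. Since
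$uv_-\ge\beta v_-^2/\overline\tau^2$, we obtain
$\int v_-^2\one_{\set{\abs{\mu_r}\le\eps}}\,dt=O(\eps)$ uniformly in
$r$. Integration in $r$ and Lemma~\ref{lem:mu}(i) give \eqref{E:occ}.
For a prescribed forecast, use the two-sided bound of
Lemma~\ref{lem:dyn} and the multiplier $-v$.

At a point of $\Graz$ we have $X(r)=O((s+\VV-r)^2)$. By \eqref{E:Xm}
and Lemma~\ref{lem:mu}(i), $\VV-\VV_{-\eps}$ is then at least a positive
multiple of $\sqrt\eps$ for small $\eps$. Thus
$(\VV_\eps-\VV_{-\eps})/\eps\to\infty$ on $\Graz$, and Fatou's lemma
proves the last claim.
\end{proof}

For the rest of this section, fix $\yy_0$ with $x_0>0$ and a finite
$T_1\in(0,T]$. Let $x_1\Def\underline x(T_1)$,
$R\Def(1+\abs{\yy_0})e^{LT_1}$ and
\[
\Slab\Def\set{0\le s\le T_1,\ x\ge x_1/2,\ \abs{\yy}\le R}.
\]

\begin{theorem}[Transfer of safety]\label{thm:robust}
Under Assumption~\ref{ass}, there is $\eps_0>0$, depending only on
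$(L,H,c_0,\beta,T_1,\yy_0)$, such that the following holds for
$0<\eps\le\eps_0$. Let $\yy$ solve \eqref{E:plant} and
\eqref{E:feedback} on $[0,T_1]$ from $\yy_0$, with a measurable
$\tau>0$ satisfying
\begin{equation}\label{E:band}
\VV_{-\eps}-\eps\le\tau\le\VV_\eps+\eps
\quad\text{whenever }(t,\yy(t))\in\Slab .
\end{equation}
Then $x\ge x_1/2$ on $[0,T_1]$. For fixed $\ff^*$, every sequence of
such trajectories with $\eps\to0$ has a subsequence that converges
locally uniformly on $[0,T_1)$ to a generalized solution.
\end{theorem}

\begin{proof}
\emph{Step 1: loss of barrier.} Let $T_2\Def(T_1-x_1/(4R))_+$, and
suppose that the trajectory stays in $\Slab$ on $[0,t_1]$, where
$t_1\le T_2$. For small $\eps$, \eqref{E:Vlower} and \eqref{E:band}
bound $\tau$ on this interval between two positive constants. Below,
$K$ depends only on the data listed in the theorem. Using the lower
bound of \eqref{E:band} when $v\ge0$ and the upper bound when $v<0$,
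\begin{align*}
\VV_{-\eps}^2\,u+\beta v&=(\VV_{-\eps}^2-\tau^2)\,u\\
&\ge-K\eps-Kv_-(\VV_\eps-\VV_{-\eps}).
\end{align*}
By \eqref{E:occ} and the Cauchy--Schwarz inequality, the last term has
integral $O(\sqrt\eps)$. Proposition~\ref{prop:barrier} therefore gives
\[
e^{\lambda t}\BB\ge e^{\lambda t}\BB_\eps\ge\beta x_0-K\sqrt\eps
\quad\text{on }[0,t_1].
\]

\emph{Step 2: the gap.} Choose $\eps_0$ so small that the right side is
at least $0.9\,\beta x_0$. By \eqref{E:conversion}, $x>3x_1/4$ on
$[0,t_1]$. In view of \eqref{E:apriori}, the trajectory cannot leave
$\Slab$ before $T_2$. On $[T_2,T_1]$ the gap decreases by at most
$R(T_1-T_2)\le x_1/4$.

\emph{Step 3: convergence.} On each compact subinterval of $[0,T_1)$,
the gains $\tau_n^{-2}$ are eventually uniformly bounded by
\eqref{E:Vlower}, and the trajectories are equi-Lipschitz. Along a
diagonal subsequence, the trajectories converge locally uniformly and
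the gains converge weakly-$*$ to a function $\tau^{-2}$. The limit
solves \eqref{E:plant} and \eqref{E:feedback}. By
Lemma~\ref{lem:mu}(iii) on a slightly larger slab, all cluster values
of $\tau_n(t)$ lie in $[\VV,\VV_+]$, evaluated on the limit trajectory.
Hence $\VV\le\tau\le\VV_+$ a.e.
\end{proof}

By Lemma~\ref{lem:mu}(iii), condition \eqref{E:band} also covers a TTC
evaluated at a slightly wrong time or state.

\begin{corollary}[A safe ReLU controller]\label{cor:relu}
For all small $\delta>0$ there is a ReLU network $W$, built from values
of $\VV$ on a grid, with depth $O(\ln(1/\delta))$ and size
$O(\delta^{-(d+1)}\ln(1/\delta))$, such that for every realized forcing
the loop with $\tau=W(t,\yy)$ has a unique solution from $\yy_0$, and
$x\ge x_1/2$ on $[0,T_1]$.
\end{corollary}

\begin{proof}
We use the construction of \cite[Sec.~IV]{source}, but keep every node
$z_j$ of a tensor grid of mesh comparable to $\delta$ on
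$[0,T_1]\times[x_1/2,R]\times[-R,R]^{d-1}$. By
\cite[Prop.~3]{yarotsky}, each tensor hat function $\varphi_j$ is
approximated within $\delta$ by a ReLU network $\tilde\varphi_j$ of
depth and size $O(\ln(1/\delta))$ that vanishes wherever $\varphi_j$
does. Set $W\Def\max\set{\delta,\sum_j\VV(z_j)\tilde\varphi_j}$. At
$z\in\Slab$, $W(z)$ is within $O(\delta)$ of a convex combination of
values $\VV(z_j)$ with $\abs{z_j-z}=O(\delta)$. Lemma~\ref{lem:mu}(iii)
gives \eqref{E:band} with $\eps=O(\delta)$, so
Theorem~\ref{thm:robust} applies. Existence and uniqueness follow from
\eqref{E:apriori}, since $W$ is Lipschitz and $W\ge\delta$.
\end{proof}

\begin{corollary}[Existence]\label{cor:exist}
For every realized forcing and every $\yy_0$ with $x_0>0$, a
generalized solution exists on $[0,T)$. For a prescribed forecast,
every generalized solution is a Carath\'eodory solution.
\end{corollary}

\begin{proof}
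Let $\delta\to0$ in Corollary~\ref{cor:relu} and apply
Theorem~\ref{thm:robust}. Take $T_1=T$ if $T<\infty$, and otherwise
restart at integer times. For a prescribed forecast, $\tau=\VV$ outside
$\Graz$. On $\Graz$ we have $v=0$ a.e.\ by Lemma~\ref{lem:occ}, so the
value of $\tau$ there does not affect $u$.
\end{proof}

For a prescribed forecast, accuracy near grazing can be dropped
altogether.

\begin{theorem}[Errors at grazing are harmless]\label{thm:grazing}
Let Assumption~\ref{ass} hold with a prescribed forecast, and let
$T_1<T$. Let $W_n$ be positive Borel functions that lie between two
fixed positive constants on $\Slab$ and converge to $\VV$ uniformly on
compact subsets of $\Slab\setminus\Graz$. For all large $n$, every
solution on $[0,T_1]$ from $\yy_0$ of the loop with $\tau=W_n(t,\yy)$
satisfies $x>x_1/2$.
\end{theorem}

\begin{proof}
Otherwise, along a subsequence, solutions $\yy_n$ first reach
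$x=x_1/2$ at times $t_n\to t_*$. Stopped at $t_n$, they are
equi-Lipschitz. A further subsequence converges uniformly to a solution
$\yy$ of \eqref{E:plant} and \eqref{E:feedback} on $[0,t_*]$, where
$\tau^{-2}$ is a weak-$*$ limit of the gains. If
$(t,\yy(t))\notin\Graz$, then $W_n(t,\yy_n(t))\to\VV(t,\yy(t))$, because
$\Graz$ is closed and $\VV$ is continuous outside it. At almost all
other times $v=0$, by Lemma~\ref{lem:occ}. Thus $\yy$ is a
Carath\'eodory solution with $x(t_*)=x_1/2$, contrary to \eqref{E:gap}.
\end{proof}

\section{The Sharp Horizon for the OVM}
\label{sec:ovm}

If $\alpha<4k$, define
\[
\omega\Def\sqrt{\alpha k-\alpha^2/4},\qquad H_*\Def\pi/\omega .
\]
If $\alpha\ge4k$, set $H_*\Def\infty$. In all cases $H_*\ge\pi/k$.

\begin{theorem}[Sharp horizon]\label{thm:ovm}
Consider \eqref{E:ovm} with the feedback \eqref{E:feedback}, for any
$\alpha,\beta>0$ and a $k$-Lipschitz $\mathcal V$.
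\begin{enumerate}[label=\tup{\roman*},leftmargin=*,nosep]
\item Let $H<H_*$. Then Assumption~\ref{ass} holds for every bounded
leader acceleration, prescribed or ranging over an interval. Suppose
also that $T<\infty$, and consider a finite platoon behind such a
leader, with positive initial gaps, in which each forecast is the
actual acceleration of the preceding vehicle. Then a Carath\'eodory
solution exists on $[0,T]$, and every such solution has positive gaps
and bounded accelerations.
\item Let $H>H_*$ and $v_{\max}>0$, and suppose $\mathcal V(x)=kx$ for
all small $x\ge0$. Then there are a prescribed bounded leader
acceleration, an initial state with positive gap, and a Carath\'eodory
solution whose gap tends to zero at a time less than $T$. The speeds of
both vehicles stay in $(0,v_{\max})$.
\end{enumerate}
In particular, let $H=T$ and let $\mathcal V$ be as in \tup{ii}. All
Carath\'eodory solutions for a pair avoid contact, for all prescribed
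bounded leader accelerations, if and only if $T\le H_*$.
\end{theorem}

\begin{proof}
(i) Let $D(\kappa)$ be the difference of the gaps in \ref{A2}. The two
predictions share the same leader, so
$\ddot D+\alpha\dot D+\alpha b(\kappa)D=0$ with $\abs{b}\le k$,
$D(0)=0$ and $\dot D(0)=\eta$. The function $Z\Def e^{\alpha\kappa/2}D$
solves $\ddot Z+(\alpha b-\alpha^2/4)Z=0$. Let
$S(\kappa)\Def\sin(\omega\kappa)/\omega$ if $\alpha<4k$, and
$S(\kappa)\Def\kappa$ otherwise. The Wronskian $\dot ZS-Z\dot S$ starts
at zero and is nondecreasing while $Z,S\ge0$. Hence $Z\ge\eta S$ on
$[0,H]$, and \ref{A2} holds with $c_0=e^{-\alpha H/2}S(H)/H$.

For the platoon, argue by induction along the vehicles. If a vehicle
has bounded acceleration, Corollary~\ref{cor:exist} and
Theorem~\ref{thm:safe} give its follower a solution on $[0,T]$, and
show that every solution has positive gap and bounded acceleration.

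Part (ii) is proved in the Appendix. In the remaining case $H=T=H_*$,
restart the solution at a small positive time. The horizon that remains
is less than $H_*$, and (i) applies.
\end{proof}

The function $\mathcal V(x)=\tanh(x-2)+\tanh2$ of \cite{source} has
$k=1$. Its closed loop is therefore collision-free for all
$\alpha,\beta>0$ if $H<\pi$, and for all horizons if $\alpha\ge4$. This
includes the values $\alpha=2$, $H=T=1$ used in the experiments there.

The collision in (ii) comes from a change of sign. After the time
$H_*$, a larger present gap produces a \emph{smaller} predicted gap. A
suitable leader can then make the feedback stiff while the gap opens
and soft while it closes. Each oscillation removes a little of the gap,
and infinitely many of them close it in finite time.

\begin{remark}[Scope]
The input is not saturated, and the realized forcing must be one of the
forecasts. The bound \eqref{E:gap} is not uniform in time, and its
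constants may deteriorate along a platoon. Uniqueness for the exact
loop is not asserted: the safety results hold for every solution, and
(ii) exhibits one colliding solution. Part (ii) shows that $H_*$ cannot
be improved within the class of $k$-Lipschitz functions. It does not
decide what happens beyond $H_*$ for the particular $\tanh$ function
above.
\end{remark}

\section{Analytical Illustration}
\label{sec:example}

Take $\dot x=v$, $\dot v=-A+u$, with a constant $A>0$ and $T=\infty$.
Where $\VV<H$, we have $v=A\VV/2-x/\VV$, and a change of variable in
\eqref{E:barrier} gives
\[
\BB=\beta x+x\VV+A\VV^3/6 .
\]
Along the closed loop, $\dot\BB=-2x$ exactly in this region.

\textbf{Two nearby laws that collide.} Write $w=-v$. First, lower the
exponent and use $u=\beta w/\VV^p$ with $0<p<2$; put
$q\Def\max\set{p,1}/2$. Second, keep the exponent $2$ but use the
constant-velocity TTC $\tau=\min\set{H,x/w}$; put $q\Def2/3$. Consider
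the curve $w=\eta x^q$ with $0<x\le1$ and $0<\eta\le1$. On it, $\VV$ is
at least a fixed multiple of $\sqrt x$, and both laws give $u=O(\eta)$.
For small $\eta$, we have $\dot w=A-u>0$ and $\dot x<0$ on the curve.
The region $\set{w\ge\eta x^q,\ 0<x\le1}$ is thus invariant until
contact. In it $\dot x\le-\eta x^q$ with $q<1$, so the gap vanishes in
finite time. Theorem~\ref{thm:safe} therefore fails for every smaller
positive exponent, and it fails for the classical TTC.

\section{Conclusion}

The velocity integral of the squared TTC turns a discontinuous
prediction into a barrier for the actual motion. Under
Assumption~\ref{ass}, it gives a positive gap for inverse-square TTC
feedback, and on finite intervals this gap survives the replacement of
the TTC by a sufficiently fine network. For the OVM with a
$k$-Lipschitz velocity function, the first conjugate time $H_*$ is the
exact limit of the guarantee: a longer and perfectly accurate forecast
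can allow a collision. Uniqueness for the exact loop, saturated inputs
and several simultaneous constraints are not settled here.

\appendix
\section*{A collision beyond the conjugate time}

We prove Theorem~\ref{thm:ovm}(ii). Shift time so that the collision
occurs at $0$. The initial time $t_0<0$ will be close to $0$, so that
$H_*<\Theta(t)\le H$ on $[t_0,0]$. All actual and predicted gaps will be
small. Until contact, the model is therefore
\[
\mathcal Lx=\aL+\alpha\zL+u,\qquad
\mathcal L\Def\partial_t^2+\alpha\partial_t+\alpha k .
\]

\emph{Step 0: predictions as tangent lines.} We construct
$P\in W^{2,\infty}(t_0,H)$ and define the leader by
$\dot\zL+\alpha\zL=\mathcal LP$. On $[t_0,0]$ we will have $x=P+h$,
where $\mathcal Lh=u$ and $h(0)=\dot h(0)=0$. The prediction made at
time $t$ is then $P+\ell_t$, where $\mathcal L\ell_t=0$ and $\ell_t$
agrees with $h$ to first order at $t$. With
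$\vartheta\Def e^{-\alpha H_*/2}$,
\begin{align}
\ell_t(r+H_*)&=-\vartheta\,\ell_t(r),\label{E:flip}\\
\partial_t\ell_t(r)&=\omega^{-1}e^{-\alpha(r-t)/2}
\sin\bigl(\omega(r-t)\bigr)\,u(t).\label{E:duhamel}
\end{align}
The second identity holds for all $r$ at each Lebesgue point $t$ of $u$.

Near $r=0$, use the coordinate $\sigma(r)\Def\tan(\omega r)/\omega$.
Let $\phi(r)\Def e^{-\alpha r/2}\cos(\omega r)$, and write
$\tilde F(\sigma(r))\Def F(r)/\phi(r)$ for any function $F$. The kernel
of $\mathcal L$ is spanned by $\phi$ and $\phi\sigma$. Hence
$\tilde\ell_t$ is the tangent line to $\tilde h$ at $\sigma(t)$, and
its slope $p(t)$ satisfies
\begin{equation}\label{E:slope}
u=\chi\dot p,\qquad\chi(t)\Def e^{-\alpha t/2}/\cos(\omega t).
\end{equation}
For small $t\le0$, the function $\chi$ is decreasing and at least $1$.

\emph{Step 1: the distant obstacle.} Choose a smooth positive $\Psi$ on
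$(-\infty,0)$ such that
\begin{gather*}
\Psi(8\xi)=8^{30}\Psi(\xi),\qquad\Psi\ge11\ \text{ on }(-\infty,-5],\\
\Psi(\xi)=10+(\xi+4)^2\ \text{ on }[-5,-3],
\end{gather*}
and set $\Psi(0)\Def0$. For a small $r_0>0$, let
\[
P(H_*+r)\Def\vartheta\,\phi(r)\Psi(\sigma(r)),\qquad-r_0\le r\le0 .
\]
Let $P(r)\Def r_0^{30}r^2$ on $[0,H_*-2r_0]$ and
$P(r)\Def r_0^{30}(r-H_*)^2$ on $[H_*,H]$. On the remaining interval,
join the first two formulas by a smooth cutoff. Then $P>0$ on $(0,H]$
except at $H_*$, and $\norm{P}_{W^{2,\infty}(0,H)}=O(r_0^{28})$. By
\eqref{E:flip}, for $-r_0\le r\le0$,
\begin{equation}\label{E:obstacle}
(P+\ell_t)(H_*+r)=\vartheta\phi(r)\,(\Psi-\tilde\ell_t)(\sigma(r)).
\end{equation}
In this window, a higher tangent line means an earlier contact.

Put $a_j\Def8^{-j}$. \emph{Stage $j$} is the time interval on which
$\xi\Def\sigma/a_j\in[-8,-1]$; let $r_j$ be its right endpoint. In
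\emph{stage units}, the abscissa is $\xi$, heights are divided by
$a_j^{30}$, and slopes by $a_j^{29}$. The function $\Psi$ is unchanged
by this scaling. We use the stages $j\ge j_0$, so
$\sigma(t_0)=-8a_{j_0}$. The index $j_0$ is taken large after $r_0$ is
fixed. From now on, $c,C>0$ may depend on the model and on $r_0$, but
not on $j$ or $j_0$.

\emph{Step 2: a zigzag along the obstacle.} In stage $j$, let
$N\Def a_j^{-4}$. Define a continuous polygon $g$, in stage units, as
follows. It vanishes on $[-8,-7]\cup[-2,-1]$ and is affine on $[-7,-5]$
and on $[-3,-2]$. From $\xi=-5$ it descends with slope $-1$ to the
point $(-4,10-1/N)$. It then makes $N/32$ \emph{teeth}. A tooth starts
at a \emph{trough}, where $g=\Psi-1/N$, rises with slope $1$ to a
\emph{crest}, where $g=\Psi+1/N$, and descends with slope $-1$ to the
next trough. The last descent continues to $\xi=-3$.

On $[-4,-15/4]$ we have $0\le\Psi'\le1/2$. Consecutive troughs and
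crests are therefore between $1/N$ and $4/N$ apart, and they all lie in
that interval. There are four other corners. All slope jumps are
bounded, and $\abs{g-\Psi}\ge1/N$ at every corner.

To each corner attach the time interval $I$ that corresponds to the
centered $\xi$-interval of length $N^{-3}$. Then $\abs{I}$ is
comparable to $a_j^{13}$, and $r_j-t\ge a_j/2$ on $I$. Let $\varphi_I$
be the symmetric tent function of height $1$ on $I$, and let
$\mathcal I$ be the union of these intervals over all stages. Define
\[
\mathcal K\Def\set{\gamma\in L^2(\mathcal I):
H^{-2}\le\gamma\le4a_j^{-2}\text{ in stage }j}.
\]
The part of $\mathcal I$ in stage $j$ has measure $O(a_j^9)$. Hence the
upper bound is square integrable, and $\mathcal K$ is convex and weakly
compact.

Given $\gamma\in\mathcal K$, set $v\Def c_I\varphi_I$ and
$u\Def-\beta\gamma v$ on each $I$, and $u=v=0$ outside $\mathcal I$.
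Choose $c_I$ so that $\int_Iu/\chi$ is $a_j^{29}$ times the slope jump
of $g$ at the corner. In stage $j$,
\begin{equation}\label{E:small}
\abs{v}\le Ca_j^{16},\quad\abs{\dot v}\le Ca_j^{3},\quad
\abs{u}\le Ca_j^{14}.
\end{equation}
Define $x(t)\Def-\int_t^0v$, and define $h$ from $u$ as in Step~0. The
slope jumps in each stage sum to zero. By \eqref{E:slope}, $p$ therefore
equals the slope of the polygon outside $\mathcal I$, and it is
strictly monotone on each $I$. Rounding the corners of stage $i$
changes the height by $O(a_i^{38})$. Summing over $i\ge j$ gives, in
the units of stage $j$,
\begin{equation}\label{E:track}
\abs{\tilde h-g}\le CN^{-2},\qquad
\abs{\tilde h-\Psi}\ge\frac1{2N}\ \text{ on }\mathcal I .
\end{equation}
Moreover, for $t$ in stage $j$ and $0\le r\le H$,
\begin{equation}\label{E:ell}
\abs{\ell_t(r)}\le Ca_j^{29}(a_j+r).
\end{equation}

\emph{Step 3: a consistent gain.} On $[t_0,0]$ put $P\Def x_+-h$. For
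$t\in\mathcal I$ in stage $j$, let $\theta(t)$ be the first
$r\in[r_j,\Theta(t)]$ with $(P+\ell_t)(r)\le0$, or $\Theta(t)$ if there
is none. Then $\Gamma(\gamma)\Def(\theta-t)^{-2}$ belongs to
$\mathcal K$. We claim that $\Gamma$ is weakly continuous.

Let $\gamma_n\rightharpoonup\gamma$. Each $c_I$ converges, and by
\eqref{E:small} the functions $P$ and $\ell_t$ converge uniformly. It
follows that $\theta_n(t)\to\theta(t)$, unless
\[
M_\rho(t)\Def\min_{r_j\le r\le\rho}(P+\ell_t)(r)=0
\]
for some rational $\rho\in(r_j,H)$. We show that each of these zero
sets is null in $\mathcal I$. The function $M_\rho$ is Lipschitz in
$t$. Almost every zero $t\in\mathcal I$ is thus a Lebesgue point of $u$
with $u(t)\ne0$ and $M_\rho'(t)=0$. Let $r$ be a minimizer at such a
time. The nonnegative function $t'\mapsto(P+\ell_{t'})(r)-M_\rho(t')$
vanishes at $t$, so $\partial_t\ell_t(r)=0$. By \eqref{E:duhamel},
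$r=t+iH_*$ for an integer $i\ge1$. If $i=1$, then
$(P+\ell_t)(r)\ne0$ by \eqref{E:obstacle} and \eqref{E:track}. If
$i\ge2$, then $P(r)\ge c>\abs{\ell_t(r)}$ by \eqref{E:ell}. Both cases
contradict $M_\rho(t)=0$.

Hence $\Gamma(\gamma_n)\to\Gamma(\gamma)$ a.e., and in $L^2$ by
dominated convergence. The weak topology on $\mathcal K$ is metrizable,
so the claim follows. By the Schauder--Tychonoff theorem, a continuous
self-map of a nonempty compact convex set in a locally convex space has
a fixed point. Fix $\gamma=\Gamma(\gamma)$. By \eqref{E:slope},
\begin{equation}\label{E:xformula}
\beta x(t)=\int_{[t,0]\cap\mathcal I}
\chi(s)\bigl(\theta(s)-s\bigr)^2\,\dot p(s)\,ds .
\end{equation}

\emph{Step 4: each tooth consumes gap.} A single corner of stage $j$
contributes at most $Ca_j^{29}$ to \eqref{E:xformula} in absolute
value. Now consider a tooth. For $q\in(-1,1)$, let $t<t'$ be the times
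in its trough and crest intervals at which the slope is $q$, in stage
units. The tooth contributes
\begin{equation}\label{E:tooth}
a_j^{29}\!\int_{-1}^{1}\!\bigl[\chi(t)(\theta(t)-t)^2
-\chi(t')(\theta(t')-t')^2\bigr]dq .
\end{equation}

We first locate the two predicted contacts. In stage units, both
tangent lines exceed $4$ for $\abs{\xi}\le1$, while $\tilde h<1$ for
$-1\le\xi\le0$. So no contact is predicted for $\abs{\xi}\le1$. From
$\xi=1$ until the time $H_*-r_0$, the bound $P(r)\ge cr^2$ dominates
\eqref{E:ell}, and again there is no contact. By \eqref{E:obstacle},
$\theta(t)$ and $\theta(t')$ are determined by the first points at
which the two lines reach $\Psi$. These points exist and have
$\sigma<0$, since the lines are positive at $0$ and $\Psi(0)=0$.

The lines are parallel, and the slope of $\tilde h$ is at least $q$
between $t$ and $t'$. The crest line is therefore the higher one, and
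$\theta(t)\ge\theta(t')$. Since $\chi(t)\ge\chi(t')\ge1$, $t<t'<0$ and
$\theta(t')\ge H_*/2$, the integrand in \eqref{E:tooth} is at least
\[
H_*\bigl(\theta(t)-\theta(t')\bigr)\ge0 .
\]

Let $\xi_1$ be the abscissa of the trough, and suppose that
$0\le q-\Psi'(\xi_1)\le N^{-1/2}$. By \eqref{E:track}, on $[-5,-3]$ the
function $\Psi$ exceeds the trough line by
\begin{multline*}
(\xi-\xi_1)^2-\bigl(q-\Psi'(\xi_1)\bigr)(\xi-\xi_1)+N^{-1}+O(N^{-2})\\
\ge\tfrac34N^{-1}-O(N^{-2})>0 .
\end{multline*}
As $q\ge0$, this line is also below $11\le\Psi$ for $\xi\le-5$. It thus
reaches $\Psi$ only after $\xi=-3$. The crest line is already above
$\Psi$ at its point of tangency, where $\xi<-7/2$. For these slopes,
$\theta(t)-\theta(t')\ge a_j/4$. The $N/32$ teeth of stage $j$
consequently contribute at least
\[
cN\cdot N^{-1/2}\cdot a_j\cdot a_j^{29}=c\,a_j^{28}.
\]

For large $j_0$, this dominates the four other corners, and every
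complete stage $j$ contributes at least $ca_j^{28}$. The part of a
stage that follows a given time consists of complete teeth and at most
six further corners. It contributes at least $-Ca_j^{29}$. Hence
\begin{equation}\label{E:positive}
\beta x\ge c\,a_{j+1}^{28}-Ca_j^{29}\ge c'a_j^{28}>0
\quad\text{in stage }j .
\end{equation}

\emph{Step 5: verification.} By \eqref{E:positive}, $P=x-h$ on
$[t_0,0]$. By \eqref{E:small}, this function has a bounded second
derivative and $P(0)=\dot P(0)=0$, so $P\in W^{2,\infty}(t_0,H)$. For
$t$ in stage $j$ and $t\le r\le r_j$, we have
$\abs{\ell_t-h}(r)\le Ca_j^{30}<x(r)$. No contact is therefore
predicted before $r_j$, and $\theta(t)-t$ is the true TTC on
$\mathcal I$. Outside $\mathcal I$, $u=v=0$. Thus $u=-\beta v/\VV^2$
a.e., $x>0$ on $[t_0,0)$, and $x(t)\to0$ as $t\uparrow0$.

Finally, take $\zL(t_0)=v_{\max}/2$, and let $\aL=0$ after time $H$. The
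leader acceleration is bounded, and on $[t_0,H]$
\[
\zL(t)=\tfrac12v_{\max}e^{-\alpha(t-t_0)}
+O\bigl(\norm{P}_{W^{2,\infty}}\bigr),
\]
with an implied constant that depends only on the model. For small
$r_0$ and large $j_0$, the speeds $\zL$ and $\zL-v$ stay in
$(0,v_{\max})$. For the same choice, all actual and predicted gaps stay
until contact in the range where $\mathcal V(x)=kx$. This completes the
proof. \hfill$\square$

\end{document}
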